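\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\SW}{\operatorname{SW}}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\XP}{\textsf{XP}}
\newcommand{\WF}{$s$-\textsc{SDG-WF}}
\newcommand{\IR}{$s$-\textsc{SDG-WF-IR}}
\newcommand{\NS}{$s$-\textsc{SDG-WF-Nash}}

\title{Welfare Maximization in Social Distance Games with Fixed Scores
and Bounded Treewidth: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a score-based social distance game, the agents of a network form
coalitions, and a scoring vector converts the distances within a coalition into
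utilities. Ganian, Hamm, Knop, Roy, Schierreich and Such\'y showed that, for
every fixed scoring vector, maximizing social welfare is in \XP\ when
parameterized by the treewidth of the network, also if the outcome has to be
individually rational or Nash stable.

We give a short proof of this theorem, with running time $n^{2^{O(k)}}$ on
networks with $n$ agents and treewidth less than $k$. A single shortest-path
argument and a single exchange argument cover all three problems, and no
recurrences for the records of the dynamic program are needed. The same proof
applies to fixed \emph{open} scoring vectors, for which Ganian et al.\ left
welfare maximization without a stability requirement unresolved on networks of
bounded treewidth.
\end{abstract}

\section{Introduction}

When agents in a social network split into groups, each of them typically cares
about how closely it is connected to the rest of its group. The \emph{social
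distance games} of Br\^anzei and Larson~\cite{BL} express this by letting the
utility of an agent depend on its distances to the other members of its
coalition, measured inside the coalition. Later work examined Nash stability in
these games~\cite{BFMO} and more general ways of weighting the
distances~\cite{FKOV}.

Ganian, Hamm, Knop, Roy, Schierreich and Such\'y~\cite{G1} introduced the
\emph{score-based} variant, in which a member at distance $a\le\delta$
contributes a fixed integer $s_a$ and larger distances are forbidden. They asked
for an outcome of maximum social welfare among all outcomes, among the
individually rational ones, and among the Nash stable ones. These problems are
\textsf{NP}-hard already for $\delta=1$. Their main
theorem~\cite[Theorem~7]{G1} states that, for every fixed scoring vector, all
three are in \XP\ when parameterized by treewidth.

The only earlier proof we know of is the one sketched in~\cite{G1} and given in
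the full version~\cite{G2}. It is a dynamic program whose records are indexed by
a partition of a bag, a system of guessed shortest paths through agents that
have not been processed yet, and a table counting the processed agents by their
distances to the bag. These data must be kept consistent along a nice
tree-decomposition. The records and procedures are then expanded to deal with
the two notions of stability.

\paragraph{Our Contribution.}
We reprove the theorem in full (Theorem~\ref{thm:main}), with the same bound of
$n^{2^{O(\tw)}}$ records per node. The argument is simpler in three respects.

First, we measure the distance from $v$ to $z$ \emph{as if $v$ had joined the
coalition of $z$}. This one quantity describes both current utilities and
utilities after a deviation, so stability requires no additional records.
Second, each side of a separator is summarized by distances within that side
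only. No paths are guessed, and one lemma applies to both sides. Third, we never
derive a summary from other summaries. The algorithm stores actual partial
solutions, combines them in all possible ways, and discards the redundant ones.
It does the same at every node, so there are no separate introduce, forget and
join cases to verify.

The proof does not use a bound on the diameter of coalitions. It therefore also
covers fixed open scoring vectors (Corollary~\ref{cor:open}), including the case
without a stability requirement that was left unresolved
in~\cite[Section~5]{G1}.

Several ingredients come from earlier work. Counting agents by their vector of
distances to a bag is the idea of Ganian et al.~\cite{G1,G2}. Keeping a best
partial solution for each pair of an inner and an outer equivalence class is a
technique of Bui-Xuan, Telle and Vatshelle~\cite{BTV}, and we use it in the
merge-and-reduce form found in the work of Bergougnoux and Kant\'e~\cite{BK}.
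Coloring a contracted graph and replacing a subgraph by weighted shortcuts are
standard devices. The only results we use without proof are the textbook facts
in Proposition~\ref{prop:tw}.

\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$, and $c|_X$ for the restriction of a function $c$
to a set $X$. A sum with a term $-\infty$ equals $-\infty$.

\paragraph{Social Distance Games.}
A \emph{social network} is a simple undirected graph $G=(N,E)$ on a set of
$n\ge2$ \emph{agents}. A \emph{scoring vector} is a non-increasing sequence
$s=(s_1,\dots,s_\delta)$ of integers. We put $s(0)=0$, $s(a)=s_a$ for
$a\in[\delta]$, and $s(a)=-\infty$ for $a>\delta$, including $a=\infty$. The
\emph{utility} of an agent $v$ in a \emph{coalition} $C\subseteq N$ containing
$v$ is
\[
  u(v,C)=\sum_{z\in C}s(\dist_C(v,z)),
\]
where $\dist_C$ is the distance in $G[C]$, which is $\infty$ between different
components. An \emph{outcome} $\Pi$ is a partition of $N$ into coalitions, and
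$\Pi_v$ is the coalition containing $v$. The \emph{social welfare} of $\Pi$ is
$\SW(\Pi)=\sum_{v\in N}u(v,\Pi_v)$. The outcome is \emph{individually rational}
if $u(v,\Pi_v)\ge0$ for all $v$. It is \emph{Nash stable} if
$u(v,\Pi_v)\ge u(v,C\cup\{v\})$ for all $v$ and all
$C\in\Pi\cup\{\emptyset\}$. Each fixed $s$ gives rise to the following problem.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\WF\\[4pt]
\begin{tabular}{ll}
Input: & A social network $G$ and an integer $b$.\\
Question: & Is there an outcome $\Pi$ with $\SW(\Pi)\ge b$?
\end{tabular}
\end{minipage}}
\end{center}

In \IR\ the outcome must also be individually rational, and in \NS\ it must also
be Nash stable.

\paragraph{Parameterized Complexity.}
A problem with parameter $k$ is in \XP\ if instances of size $m$ can be solved
in time $m^{h(k)}$ for a computable function $h$; see~\cite{CFK}. Constants
hidden by $O(\cdot)$ may depend on $s$.

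\paragraph{Structural Parameters.}
A \emph{tree-decomposition} of $G$ is a rooted tree whose nodes $x$ carry
\emph{bags} $\beta(x)\subseteq N$, such that every edge is contained in a bag,
and the nodes whose bags contain any given agent form a non-empty subtree. The
\emph{treewidth} $\tw(G)$ is the least $w$ for which there is a
tree-decomposition with bags of size at most $w+1$. Throughout, we let
$k=\tw(G)+1$.

\begin{proposition}[\cite{Bod,Klo}, see also~\cite{CFK}]\label{prop:tw}
Every minor of $G$ has treewidth less than $k$, and hence has a proper coloring
with $k$ colors. A tree-decomposition of $G$ with bags of size at most $k$ and
with $O(kn)$ nodes, each having at most two children, can be computed in time
$2^{O(k^3)}n$.
\end{proposition}

A \emph{separation} of $G$ is a pair $(A,B)$ with $A\cup B=N$ such that every
edge is contained in $A$ or in $B$. Its \emph{separator} is $A\cap B$.

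\section{Structural Properties of Outcomes}\label{sec:structure}

Fix one of the three problems. In this section we recast it as the maximization
of a function of colorings, and then show that this function splits along every
small separator.

\subsection{Colorings and Deviations}

A \emph{coloring} of $X\subseteq N$ is any map $c\colon X\to[k]$; it need not be
proper. A coloring $c$ of $N$ defines the outcome $\Pi^c$ whose coalitions are
the connected components of the color classes.

\begin{lemma}\label{lem:color}
Every outcome of finite social welfare equals $\Pi^c$ for some coloring $c$ of
$N$.
\end{lemma}
\begin{proof}
All coalitions of such an outcome are connected. Contract each of them, color
the resulting minor properly with $k$ colors, and give every agent the color of
its coalition.
\end{proof}

Given a coloring $c$ of $X$, call a walk \emph{legal} if all its vertices after
the first have the same color. For $v,z\in X$, let $d_X(v,z)$ be the minimum
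length of a legal walk from $v$ to $z$ in $G[X]$, or $\infty$ if there is none.
Note that $d_X(v,v)=0$ and that $d_X$ need not be symmetric.

Now let $X=N$, and write $d=d_N$ and $\Pi=\Pi^c$. A legal walk from $v$ to $z$
stays in $\Pi_z\cup\{v\}$, and every path from $v$ to $z$ in
$G[\Pi_z\cup\{v\}]$ is legal. Hence $d(v,z)=\dist_{\Pi_z\cup\{v\}}(v,z)$.
Moreover, $z\in\Pi_w$ if and only if $c(z)=c(w)$ and $d(w,z)<\infty$. So the
utility of $v$ upon joining the coalition of $w$ is
\begin{equation}\label{eq:U}
  U(v,w):=u(v,\Pi_w\cup\{v\})
  =\sum_{\substack{z\in N:\ c(z)=c(w),\\ d(w,z)<\infty}}s(d(v,z)).
\end{equation}
In particular, $U(v,v)$ is the current utility of $v$. An agent who moves to a
non-empty coalition in which it has no neighbor gets utility $-\infty$. Our
problem therefore imposes exactly the following \emph{constraints}:
\begin{itemize}
\item for \WF, none;
\item for \IR, that $U(v,v)\ge0$ for every agent $v$;
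\item for \NS, that $U(v,v)\ge0$ for every agent $v$, and that
      $U(v,v)\ge U(v,w)$ for every ordered pair $(v,w)$ of adjacent agents.
\end{itemize}
A constraint \emph{lies in} a set if the one or two agents it names belong to
that set. Let $\Phi(c)=\sum_{v\in N}U(v,v)$ if all constraints hold, and
$\Phi(c)=-\infty$ otherwise. By Lemma~\ref{lem:color}, $(G,b)$ is a yes-instance
if and only if $\max_c\Phi(c)\ge b$.

\subsection{Summarizing One Side of a Separation}

The \emph{cap} of a length $\ell$ is $\min(\ell,\delta+1)$ if $\ell$ is finite,
and $\infty$ otherwise. Capping changes neither $s(\ell)$ nor whether $\ell$ is
finite, so~\eqref{eq:U} can be evaluated from the caps of the distances.

Fix a separation $(A,B)$ whose separator $S$ has size at most $k$, and let $c$
be a coloring of a side $X\in\{A,B\}$. The \emph{type} of an agent $z\in X$
consists of its color and the caps of $d_X(a,z)$ for all $a\in S$. The
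\emph{summary} $\sigma(c)$ lists
\begin{itemize}
\item for each agent of $S$, its type, and
\item for each type, the number of agents of $X\setminus S$ having that type.
\end{itemize}
There are at most $t=k(\delta+3)^k$ possible types. We call every list of this
form with counts in $\{0,\dots,n\}$ a summary, whether or not it comes from a
coloring. The number of summaries is at most
\[
  M=t^k(n+1)^t=n^{2^{O(k)}}.
\]
The next lemma says that the agents on one side need to know only the summary of
the other side.

\begin{lemma}\label{lem:side}
Let $c$ be a coloring of $N$. The values $U(v,w)$ for all $v,w\in A$ can be
computed from $c|_A$ and $\sigma(c|_B)$ in time $(tn)^{O(1)}$. The same holds
with $A$ and $B$ exchanged.
\end{lemma}
\begin{proof}
By symmetry, it suffices to prove the first statement. Let $H$ be the directed
multigraph on $N$, colored by $c$, with the following arcs. Each edge of $G[A]$
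gives an arc of length $1$ in each direction. Each pair $a\in S$, $y\in B$ with
$d_B(a,y)<\infty$ gives a \emph{shortcut} from $a$ to $y$ of length $d_B(a,y)$.

We claim that, for $v\in A$ and $z\in N$, the minimum length of a legal walk
from $v$ to $z$ in $H$ is $d(v,z)$. Given such a walk in $H$, expand each
shortcut into a legal walk of the same length in $G[B]$. The inserted vertices
have the color of the head of the shortcut, which is $c(z)$, so we obtain a
legal walk in $G$. Conversely, cut a legal walk from $v$ to $z$ in $G$ at every
visit to $S$. Each piece is legal. Since $v\in A$, each piece lies in $G[A]$, or
else starts in $S$ and lies in $G[B]$. Replacing the pieces of the second kind
by shortcuts gives a legal walk in $H$ that is no longer. This proves the claim.

Now cap all arc lengths in $H$. A walk whose length changes is longer than
$\delta$ both before and after, so the caps of the minimum lengths stay the
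same. An agent of $B\setminus S$ is incident only with shortcuts coming from
$S$, and its type specifies these, with their capped lengths, as well as its
color. The shortcuts within $S$ are specified by the types of the agents of $S$.
Hence we can build the capped graph from $c|_A$ and $\sigma(c|_B)$, up to the
names of the agents of $B\setminus S$, which do not affect the
sum~\eqref{eq:U}. For each $v\in A$ and each vertex $z$, we find the cap of
$d(v,z)$ by a shortest-path computation on the arcs whose heads have color
$c(z)$. We then evaluate~\eqref{eq:U}.
\end{proof}

Since a constraint involves only one agent or one edge, the objective splits
accordingly.

\begin{lemma}\label{lem:split}
There are functions $f$ and $g$ with values in $\mathbb Z\cup\{-\infty\}$,
computable in time $(tn)^{O(1)}$, such that every coloring $c$ of $N$ satisfies
\[
  \Phi(c)=f\bigl(c|_A,\sigma(c|_B)\bigr)+g\bigl(\sigma(c|_A),c|_B\bigr).
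\]
\end{lemma}
\begin{proof}
Let $f$ be $\sum_{v\in A}U(v,v)$ if all constraints lying in $A$ hold, and
$-\infty$ otherwise. Let $g$ be $\sum_{v\in B\setminus S}U(v,v)$ if all
constraints lying in $B$ hold, and $-\infty$ otherwise. By
Lemma~\ref{lem:side}, both can be computed from the stated arguments. The sets
$A$ and $B\setminus S$ partition $N$, and every constraint lies in $A$ or in
$B$, so $f+g=\Phi$.
\end{proof}

The procedure computing $f$ can be run on any coloring of $A$ and any summary,
with the colors of $S$ taken from the coloring. This defines $f$ on all such
pairs. Its values on pairs that do not come from a coloring of $N$ will play no
role in the correctness proof.

\section{Computing Optimal Outcomes}

By Lemma~\ref{lem:split}, two colorings of $A$ with the same summary can be
compared as soon as the summary of the other side is known. The algorithm keeps
a best one for every value this summary might take.

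\begin{theorem}\label{thm:main}
Let $s$ be a fixed scoring vector. Then \WF, \IR\ and \NS\ can be solved in time
$n^{2^{O(k)}}$, where $k=\tw(G)+1$, and a witnessing outcome is found for every
yes-instance. In particular, all three problems are in \XP\ when parameterized
by treewidth.
\end{theorem}
\begin{proof}
Take a tree-decomposition as in Proposition~\ref{prop:tw}. For a node $x$, let
$A_x$ be the union of the bags in the subtree rooted at $x$, and let $B_x$ be
the union of $\beta(x)$ and all bags outside this subtree. Then $(A_x,B_x)$ is a
separation with separator $\beta(x)$. At the node $x$, the symbols $\sigma$, $f$
and $g$ refer to this separation.

\smallskip\noindent\emph{Algorithm.}
Going from the leaves to the root, we compute for each node $x$ a set
$\mathcal R_x$ of colorings of $A_x$.
\begin{enumerate}
\item List the \emph{candidates}: the colorings of $A_x$ whose restriction to
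      $A_y$ belongs to $\mathcal R_y$ for every child $y$ of $x$.
\item For every summary $p$ of a candidate and every summary $q$, put into
      $\mathcal R_x$ one candidate $\rho$ that maximizes $f(\rho,q)$ subject to
      $\sigma(\rho)=p$. (We do so even if the maximum is $-\infty$.)
\end{enumerate}
At the root $r$ we have $A_r=N$. We pick $c\in\mathcal R_r$ maximizing $\Phi$,
and accept, with witness $\Pi^c$, if and only if $\Phi(c)\ge b$.

\smallskip\noindent\emph{Running time.}
Each set $\mathcal R_x$ has at most $M^2$ members. A candidate is determined by
a coloring of $\beta(x)$ and one member of $\mathcal R_y$ for each child $y$, so
the first step tries at most $k^kM^4$ combinations. The second step computes one
summary and at most $M$ values of $f$ per candidate, each in time $(tn)^{O(1)}$.
The total time is thus $n^{2^{O(k)}}$.

\smallskip\noindent\emph{Correctness.}
We prove the following for every node $x$, by induction from the leaves.
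\begin{quote}
Every coloring $c$ of $N$ can be changed outside $B_x$, without decreasing
$\Phi(c)$, so that $c|_{A_x}\in\mathcal R_x$.
\end{quote}
At the root, this says that $\mathcal R_r$ contains a coloring that maximizes
$\Phi$ among all colorings of $N$, which is what we need.

First apply the induction hypothesis to each child $y$ of $x$ in turn, if there
are any. The set $B_y$ contains $B_x$, and it contains $A_{y'}$ if $y$ has a
sibling $y'$. These changes therefore neither touch $B_x$ nor interfere with
each other, and afterwards $c|_{A_x}$ is a candidate.

Let $p=\sigma(c|_{A_x})$ and $q=\sigma(c|_{B_x})$, and let
$\rho\in\mathcal R_x$ be the candidate chosen for $(p,q)$. As $\sigma(\rho)=p$,
the colorings $\rho$ and $c$ agree on $\beta(x)$. Hence there is a coloring $c'$
of $N$ that equals $\rho$ on $A_x$ and $c$ on $B_x$. By Lemma~\ref{lem:split}
and the choice of $\rho$,
\[
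  \Phi(c')=f(\rho,q)+g(p,c|_{B_x})
  \ \ge\ f(c|_{A_x},q)+g(p,c|_{B_x})=\Phi(c).\qedhere
\]
\end{proof}

\section{Conclusions and Future Research Directions}

For a fixed scoring vector, the two sides of a small separator affect each
other's utilities and deviations only through their summaries. We have seen that
this fact suffices for an \XP\ algorithm for all three problems.

Ganian et al.~\cite[Section~5]{G1} also consider \emph{open} scoring vectors,
for which $s(a)=s_\delta$ for every finite $a>\delta$. We keep
$s(\infty)=-\infty$, so that disconnected coalitions remain inadmissible. They
extend their treewidth algorithm to \IR\ and \NS\ in this setting by bounding
the diameter of stable coalitions, and they leave \WF\ unresolved because they
have no such bound for it. Our proof does not need one.

\begin{corollary}\label{cor:open}
Theorem~\ref{thm:main} also holds for every fixed open scoring vector.
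\end{corollary}
\begin{proof}
We used only two facts about the values of $s$ beyond $\delta$. The first is
$s(\infty)=-\infty$, in Lemma~\ref{lem:color} and in restricting deviations to
the coalitions of neighbors. The second is that $s$ is constant on the finite
arguments larger than $\delta$, which justifies capping. Both hold for open
scoring vectors.
\end{proof}

We have not determined whether, for open scoring vectors with a negative entry,
welfare-maximizing coalitions have bounded diameter. Nor does our argument
decide whether the three problems are fixed-parameter tractable with respect to
treewidth for every scoring vector, since summaries contain counts as large as
$n$. Finally, it would be interesting to treat the original utility function of
Br\^anzei and Larson, which distinguishes all distances and so does not permit
capping.

\end{document}
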